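# Indirect-adaptive Model Predictive Control and a Sharp $\mathcal H_2$ Small-gain Condition for Linear Systems with Drifting Polytopic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much parameter variation adaptive state feedback can tolerate in linear systems with polytopic uncertainty. The plants have a set that is contractive with factor $\lambda$ when the parameter is known, and sensitivity $\delta$ to Euclidean parameter errors. The parameter is the output of a known stable filter $F$ driven by an unknown signal of unit power. In the worst case over such plants, of all dimensions, the best exponential rate that a deterministic causal controller can guarantee is exactly $\lambda+\delta\|F\|_2$. An indirect-adaptive model predictive controller attains this rate by solving quadratic programs, without excitation. Hence, in the absence of disturbances, the constraints can be enforced near the origin on every such plant if and only if $\lambda+\delta\|F\|_2\le1$. If the estimate is $N$ steps old and must work with every contractive control law, the $\mathcal H_2$ norm is replaced by a Toeplitz norm that increases to the $\mathcal H_\infty$ norm. We also obtain the exact worst-case speed limit for a parameter moving in a ball.

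## I. Introduction

Indirect-adaptive model predictive control (IAMPC) updates the prediction model from a parameter estimator while the plant operates. For polytopic linear systems, Di Cairano [1] gave a design that solves only quadratic programs (QPs) and is input-to-state stable (ISS) with respect to the estimation error, for any estimator. The design is intended for constant or slowly varying parameters. It passes the estimate through an $N$-step delay, and it enforces the constraints with a robust control invariant (RCI) set, which protects against arbitrarily fast variation.

This leaves three questions. How slow must the variation be, in particular when the uncertainty is too large for an RCI set to exist? Is anything lost by designing the controller and the estimator separately? What does a delay in the estimate cost?

Sufficient conditions for the first question have a long history. Classical adaptive controllers tolerate sufficiently small drift [2], [3], with exponential bounds [4]. Convex body chasing gives an explicit tolerance that decreases with the number of parameters [5]. Tube-based adaptive MPC [6] starts from a robustly stabilizing gain. The recent design in [7] bounds tracking errors and soft constraint violations by the path length of the parameter, for stable plants or small uncertainty.

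Exact limits of adaptation, called for by Zames [8], are known in other settings. These include scalar Lipschitz uncertainty [9], Markov jump systems [10], and certain scalar or single-input plants with constant parameters [11], [12]. To our knowledge, no exact limit was known for deterministic slow drift in multivariable linear systems.

Here we give such a limit. A plant with measured state is described by a contraction factor $\lambda$, achievable when the parameter is known, and by a sensitivity $\delta$ to parameter errors. The variation is described by a stable filter $F$ whose input has unit power. We prove that

$$\sup_{\text{plants}}\ \inf_{\text{causal controllers}}\ \big(\text{guaranteed exponential rate}\big)=\lambda+\delta\|F\|_2 .$$

The infimum is over all deterministic controllers, including those that probe the plant. The rate is attained by certainty equivalence, so separation loses nothing in the worst case. Scheduling on a fixed model cannot guarantee less than $\lambda+\delta\|F\|_\infty$, and delayed estimates interpolate between the two norms. The supremum is over plants of all dimensions, so for an individual plant the resulting condition is in general only sufficient.

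The controller uses a contraction constraint as in [13]. The estimator combines positive real adaptation laws [14] with a projection device from [15], [16]. A finite-horizon counterpart of the $\mathcal H_2$ norm appears, up to logarithmic factors, in the dynamic regret bounds of [17]. The lower bound keeps the dynamics undetermined on unexplored directions, as Chen and Hazan [18] do for an unknown constant matrix. Our main step is to do this for all time, in one finite-dimensional plant, with arbitrarily small loss against the upper bound.

Section II states the problem. Sections III and IV design the estimator and the controller, and Section V proves the lower bounds. Section VI combines them, Section VII gives an example, and Section VIII concludes.

*Notation:* A prime denotes transposition. $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. For a polytope $\mathcal S=\{x:h_i'x\le1\ \forall i\}$, the gauge is $|x|_{\mathcal S}=\max_ih_i'x$. It is subadditive and positively homogeneous. Polytopes are bounded, intervals are finite sets of consecutive integers, and $|I|$ is the cardinality of $I$. All normed spaces are real and finite-dimensional.

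## II. Preliminaries and Problem Definition

Consider

$$x(t+1)=A(\theta(t))x(t)+B(\theta(t))u(t)+w(t),\qquad x\in\mathcal X,\ u\in\mathcal U. \tag{1}$$

The state is measured, and $\mathcal X,\mathcal U$ are polytopes with the origin in their interiors. The unknown parameter lies in a polytope $\Theta\subset\mathbb R^p$, and

$$A(\theta)=A_0+\sum_{i=1}^p[\theta]_iA_i,\qquad B(\theta)=B_0+\sum_{i=1}^p[\theta]_iB_i .$$

Let $Z(x,u)$ be the matrix with columns $A_ix+B_iu$, $i=1,\dots,p$.

**Assumption 1.** There are a polytope $\mathcal S\subseteq\mathcal X$ with the origin in its interior, $\lambda\in[0,1)$ and $\delta>0$ such that:

(a) for all $\theta\in\Theta$ and $x\in\mathcal S$, there is $u\in\mathcal U$ with $A(\theta)x+B(\theta)u\in\lambda\mathcal S$;

(b) $|Z(x,u)\theta|_{\mathcal S}\le\delta\|\theta\|$ for all $x\in\mathcal S$, $u\in\mathcal U$, $\theta\in\mathbb R^p$.

We denote by $\mathcal P(\lambda,\delta)$ the class of all such plants, with any numbers of states, inputs and parameters.

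**Remark 1.** The input in (a) may depend on $\theta$, so $\mathcal S$ need not be RCI. The design inequalities of [1] imply Assumption 1 for some $\lambda,\delta$. They provide $P_i>0$ and closed-loop vertex matrices $\bar A_i$ with $\bar A_i'P_j\bar A_i<P_i$ for all $i,j$. Every $\bar A_i$ then contracts the norm $\max_j(x'P_jx)^{1/2}$. A close polytopic approximation of a small ball of this norm satisfies (a), and (b) follows by compactness.

Let $F(z)=\sum_{j\ge0}f_jz^{-j}$, $f_j\in\mathbb R^q$, be a nonzero stable rational filter, and set $f_j=0$ for $j<0$.

**Definition 1.** For $b\ge0$, a trajectory $\theta(t)\in\Theta$, $t\ge0$, is *$(F,b)$-admissible* if there is $d:\mathbb Z\to\mathbb R^{p\times q}$ such that

$$\theta(t)=\sum_{j\ge0}d(t-j)f_j,\qquad \sum_{t\in I}\|d(t)\|^2\le|I|+b\quad\text{for every interval }I. \tag{2}$$

A low-pass $F$ describes slow variation. Define

$$r_j=\sum_if_i'f_{i+j},\qquad \mathcal T_N=[r_{i-j}]_{i,j=0}^N,\qquad \sigma_N=\lambda_{\max}(\mathcal T_N)^{1/2}. \tag{3}$$

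Thus $\sigma_0=(\sum_j\|f_j\|^2)^{1/2}=\|F\|_2$. We use two standard facts.

**Result 1** ([19], [20]). (i) $\sigma_N$ is nondecreasing and converges to $\|F\|_\infty=\max_\omega\|F(e^{i\omega})\|$.

(ii) If a symmetric Toeplitz matrix $[\psi_{i-j}]_{i,j=0}^N$ is positive definite, then $\psi_0,\dots,\psi_N$ are the first autocovariances of a stable autoregressive process. In particular, they extend to an even, exponentially decaying sequence all of whose Toeplitz matrices are positive semidefinite.

**Remark 2.** An unknown constant offset $\theta_c$, $\|\theta_c\|\le\varrho$, can be included with an arbitrarily small increase of $\|F\|_2$. Append the column $\sqrt\epsilon\,\theta_c/\varrho$ to $d$ and the entry $\varrho\epsilon^{-1/2}(1-\alpha)/(1-\alpha z^{-1})$ to $F$. Divide $d$ and multiply $F$ by $\sqrt{1+\epsilon}$. The $\mathcal H_2$ norm of the new entry vanishes as $\alpha\to1$.

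**Definition 2.** A *causal controller* is any sequence of maps $u(t)=\pi_t(x(0),\dots,x(t))$. It may depend on all the plant data and on $F$. An estimate $\hat\theta(t)$ is *$N$-delayed* if it is a function of $t$ and of the states $x(\tau)$, $\tau\le t-N$.

**Problem 1.** Given $\lambda,\delta,F$, find the best exponential rate that causal controllers can guarantee on every plant in $\mathcal P(\lambda,\delta)$ for all admissible trajectories. Design an IAMPC that attains this rate, solves only QPs and, when the rate is below one, is ISS with respect to $w$ and satisfies the constraints near the origin.

## III. Estimator Design: Average Prediction Error

The estimator receives directions $g(t)$ with $\|g(t)\|\le1$, which Section IV computes from the transition from $x(t)$ to $x(t+1)$. Its task is to keep $g(t)'(\theta(t)-\hat\theta(t))$ small on average. The parameter error itself need not become small.

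Fix a delay $N\ge0$ and $\sigma>\sigma_N$. Apply Result 1(ii) to $\sigma^2I-\mathcal T_N$ to obtain $\{\psi_j\}$. When $N=0$ we also allow $\sigma=\sigma_0$, with $\psi\equiv0$. In both cases $r_0+\psi_0=\sigma^2$. Set

$$k_j=(r_j+\psi_j)/\sigma,\qquad j\ge1 .$$

This is the impulse response of a stable rational filter, and $k_1=\dots=k_N=0$. The estimator is

$$
\begin{aligned}
\vartheta(t)&=\sum_{s=0}^{t-1}k_{t-s}\gamma(s),\qquad \hat\theta(t)=\operatorname{proj}_\Theta(\vartheta(t)),\\
\gamma(t)&=g(t)-\max\{g(t)'\eta(t),0\}\,\eta(t).
\end{aligned}\tag{4}
$$

Here $\eta(t)$ is the unit vector along $\vartheta(t)-\hat\theta(t)$, or zero if $\vartheta(t)\in\Theta$. The estimate $\hat\theta(t)$ uses $g(s)$ only for $s\le t-N-1$, so it is $N$-delayed.

**Lemma 1.** For every sequence with $\|g(t)\|\le1$, every $(F,b)$-admissible trajectory and every interval $I$ of nonnegative times,

$$\sum_{t\in I}g(t)'(\theta(t)-\hat\theta(t))\le\sigma|I|+C, \tag{5}$$

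where $C=\sigma b/2+\sqrt{1+b}\,\sum_jj\|f_j\|+\sum_jj|k_j|$.

*Proof.* By construction, $\|\gamma\|\le1$ and $\gamma'\eta\le0$. By convexity of $\Theta$, $\eta'(\theta-\hat\theta)\le0$. Hence, at every time,

$$g'(\theta-\hat\theta)\le\gamma'(\theta-\hat\theta)\le\gamma'(\theta-\vartheta). \tag{6}$$

Let $G(\tau)=\sum_{t\in I}\gamma(t)f_{t-\tau}'$. Then

$$\sum_{t\in I}\gamma(t)'\theta(t)=\sum_\tau\operatorname{tr}(G(\tau)'d(\tau)),\qquad J:=\sum_\tau\|G(\tau)\|^2=\sum_{s,t\in I}r_{t-s}\gamma(t)'\gamma(s).$$

We bound the trace terms in three ranges. They vanish for $\tau>\max I$. For $\tau\in I$, each is at most $\sigma\|d(\tau)\|^2/2+\|G(\tau)\|^2/(2\sigma)$. For $\tau<\min I$, we use $\|d(\tau)\|\le\sqrt{1+b}$ and the fact that at most $j$ pairs with $\tau<\min I\le t$ have $t-\tau=j$. This gives

$$\sum_{t\in I}\gamma(t)'\theta(t)\le\frac{\sigma(|I|+b)}2+\frac J{2\sigma}+\sqrt{1+b}\sum_jj\|f_j\|. \tag{7}$$

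Since the Toeplitz matrices of $\psi$ are positive semidefinite,

$$2\sigma\sum_{\substack{s,t\in I\\ s<t}}k_{t-s}\gamma(t)'\gamma(s)=\sum_{s,t\in I}(r_{t-s}+\psi_{t-s})\gamma(t)'\gamma(s)-\sigma^2\sum_{t\in I}\|\gamma(t)\|^2\ge J-\sigma^2|I| .$$

Counting the pairs with $s<\min I\le t$ as before,

$$\sum_{t\in I}\gamma(t)'\vartheta(t)\ge\frac J{2\sigma}-\frac{\sigma|I|}2-\sum_jj|k_j|. \tag{8}$$

Subtracting (8) from (7) cancels $J$, and (6) gives (5). ∎

## IV. Constrained IAMPC: ISS Property and Robust Constraints

Let $\mu(t)=|x(t)|_{\mathcal S}$ and $\bar\mu(t)=\max\{1,\mu(t)\}$. Choose any horizon $N_p\ge1$ and positive definite weights $Q,R,Q_f$, which may depend on $\hat\theta(t)$. At time $t$ the IAMPC solves the QP

$$
\begin{aligned}
\min\quad&x_{N_p|t}'Q_fx_{N_p|t}+\sum_{i=0}^{N_p-1}\big(x_{i|t}'Qx_{i|t}+u_{i|t}'Ru_{i|t}\big)\\
\text{s.t.}\quad&x_{i+1|t}=A(\hat\theta(t))x_{i|t}+B(\hat\theta(t))u_{i|t},\qquad x_{0|t}=x(t),\\
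&x_{i|t}\in\bar\mu(t)\mathcal X,\qquad u_{i|t}\in\bar\mu(t)\mathcal U,\\
&x_{1|t}\in\lambda\mu(t)\mathcal S,\qquad u_{0|t}\in\mu(t)\mathcal U,
\end{aligned}\tag{9}
$$

and applies $u(t)=u_{0|t}^*$. Scaling Assumption 1(a) by $\mu(t)$ and iterating shows that (9) is always feasible. The factor $\bar\mu$ only serves to define the controller outside $\mathcal S$.

The analysis uses only the last line of (9). We call a control law *contractive* if

$$u(t)\in\mu(t)\mathcal U,\qquad |A(\hat\theta(t))x(t)+B(\hat\theta(t))u(t)|_{\mathcal S}\le\lambda\mu(t). \tag{10}$$

After measuring $x(t+1)$, compute the prediction error

$$\varepsilon(t)=x(t+1)-A(\hat\theta(t))x(t)-B(\hat\theta(t))u(t).$$

Select $h(t)$ among the vectors $h_i$ defining $\mathcal S$ so that $h(t)'\varepsilon(t)=|\varepsilon(t)|_{\mathcal S}$, and set

$$g(t)=\frac{Z(x(t),u(t))'h(t)}{\delta\mu(t)}, \tag{11}$$

with $g(t)=0$ if $\mu(t)=0$.

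**Lemma 2.** Under Assumption 1 and (10), $\|g(t)\|\le1$ and

$$\mu(t+1)\le\big(\lambda+\delta g(t)'(\theta(t)-\hat\theta(t))\big)\mu(t)+|w(t)|_{\mathcal S}. \tag{12}$$

*Proof.* If $\mu(t)=0$, then $x(t)=0$, $u(t)=0$, and the claims hold. Otherwise, Assumption 1(b) gives $h'Z\theta\le|Z\theta|_{\mathcal S}\le\delta\mu\|\theta\|$ for all $\theta\in\mathbb R^p$, so $\|g\|\le1$. By (10) and subadditivity, $\mu(t+1)\le\lambda\mu(t)+h'\varepsilon$. Substitute $\varepsilon=Z(\theta-\hat\theta)+w$ and use $h'w\le|w|_{\mathcal S}$. ∎

**Theorem 1.** Consider a plant in $\mathcal P(\lambda,\delta)$ with the estimator (4), (11) and any contractive control law, such as (9). Let $\rho=\lambda+\delta\sigma$ and $\Gamma=\exp(\delta C/\rho)$. For every $(F,b)$-admissible trajectory and every disturbance,

$$|x(t)|_{\mathcal S}\le\Gamma\rho^t|x(0)|_{\mathcal S}+\Gamma\sum_{s=0}^{t-1}\rho^{t-1-s}|w(s)|_{\mathcal S}. \tag{13}$$

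The constraints in (1) hold at all times in each of the following cases:

(i) $\rho\le1$, $w\equiv0$ and $x(0)\in\Gamma^{-1}\mathcal S$;

(ii) $\rho<1$ and $|x(0)|_{\mathcal S}+(1-\rho)^{-1}\sup_t|w(t)|_{\mathcal S}\le\Gamma^{-1}$.

*Proof.* Let $m(t)$ be the positive part of the factor multiplying $\mu(t)$ in (12). On a nonempty interval $I$, either some $m(t)$ vanishes or all the factors are positive. In the second case, apply the arithmetic-geometric mean inequality and Lemma 1. In both cases,

$$\prod_{t\in I}m(t)\le\Big(\rho+\frac{\delta C}{|I|}\Big)^{|I|}\le\Gamma\rho^{|I|}.$$

Iterating $\mu(t+1)\le m(t)\mu(t)+|w(t)|_{\mathcal S}$ gives (13). In cases (i) and (ii), (13) implies $\mu(t)\le1$. Hence $x(t)\in\mathcal S\subseteq\mathcal X$ and $u(t)\in\mu(t)\mathcal U\subseteq\mathcal U$. ∎

Neither $\rho$ nor $\Gamma$ depends on the dimensions or on the number of vertices, and the controller uses no disturbance bound. We do not claim that the domain $\Gamma^{-1}\mathcal S$ is maximal. When the design in [1] applies, its RCI domain may be larger.

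## V. Lower Bounds

To show that Theorem 1 cannot be improved, we need a plant on which three things happen. The prediction error must add to the nominal state with no cancellation. Probing must reveal nothing about the parameter directions that act later. Finally, both properties must persist indefinitely in finite dimension. Throughout this section $w\equiv0$, and inputs are not required to lie in $\mathcal U$.

### A. Ladder plants

The basic component lets the parameter read any functional of the state and write the result in a new direction.

**Lemma 3.** Let $(V,|\cdot|)$ be a normed space, $m\ge1$ an integer and $\beta\in(0,1)$. There are Euclidean spaces $E,Y$ and a bilinear map $M:E\times V\to Y$, with $\|M(e,v)\|\le\|e\||v|$, having the following property. For every linear functional $\varphi$ on $V$ of norm at most one, and any $m$ vectors in $Y$, there are $e\in E$ with $\|e\|\le1$ and a unit vector $y$ orthogonal to those vectors such that

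$$M(e,v)=\beta\varphi(v)y\qquad\text{for all }v\in V. \tag{14}$$

If $V$ is Euclidean, one can take $Y=\mathbb R^{m+1}$.

*Proof.* Let $\mathcal D$ be the unit ball of the dual space $V^*$. Fix a surjective linear map $L_0:\mathbb R^{\dim V}\to V^*$ of norm at most $1-\sqrt\beta$. For $\varphi\in\mathcal D$, the map

$$L_\varphi(z_0,z)=z_0\sqrt\beta\,\varphi+L_0z$$

is surjective and has norm at most one. The image of the open Euclidean unit ball under $L_\varphi$ is open and contains $\beta\varphi$. By compactness, finitely many such images cover $\beta\mathcal D$. Call the corresponding maps $L_1,\dots,L_K$. If $V$ is Euclidean, take instead $K=1$ and $L_1$ a surjective isometry.

Let $Y=(\mathbb R^{m+1})^K$. Let $E$ consist of the $K$-tuples $e=(W_1,\dots,W_K)$ of matrices with $m+1$ rows, and set

$$M(e,v)=(W_1L_1^*v,\dots,W_KL_K^*v).$$

The adjoints $L_i^*$ have norm at most one, which gives the bound on $M$.

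Given $\varphi$, write $\beta\varphi=L_iz$ with $\|z\|\le1$. Choose a unit vector $y_i\in\mathbb R^{m+1}$ orthogonal to the $i$-th blocks of the $m$ given vectors. Set $W_i=y_iz'$, and set all other blocks of $e$ and $y$ to zero. Then (14) holds. ∎

A *ladder* consists of $P=H+2$ normed spaces $V_0,\dots,V_{H+1}$, called levels and indexed modulo $P$. They are linked by normed spaces $Y_l$ and bilinear maps $M_l:\mathbb R^p\times V_l\to Y_l$ satisfying $|M_l(\theta,v)|\le\|\theta\||v|$. We require

$$V_{l+1}=V_l\times Y_l\ \ (l<H),\qquad V_{H+1}=Y_H,\qquad V_0=Y_{H+1},$$

where $V_l\times Y_l$ has the norm $|v|+|y|$. The state has components $x^l\in V_l$ and norm $|x|=\sum_l|x^l|$. The input has components $u^l\in Y_l$. For $\beta\in(0,1)$, the dynamics are

$$
\zeta^l(t)=u^l(t)+\beta\delta M_l(\theta(t),x^l(t)),\qquad
x^{l+1}(t+1)=\begin{cases}(\beta\lambda x^l(t),\zeta^l(t)),&l<H,\\ \zeta^l(t),&l=H,H+1.\end{cases}\tag{15}
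$$

This has the form (1) with constant $B$. We write $l(t)=t\bmod P$, and $\lambda_l=\lambda$ for $l<H$, $\lambda_l=0$ otherwise.

**Lemma 4.** For every polytope $\Theta$, a ladder belongs to $\mathcal P(\lambda,\delta)$ with a suitable $\mathcal U$ and with $\mathcal X=\mathcal S$, where $|x|\le|x|_{\mathcal S}\le|x|/\beta$. For $\hat\theta(t)\in\Theta$, the scheduled law

$$u^l(t)=-\beta\delta M_l(\hat\theta(t),x^l(t)) \tag{16}$$

is contractive.

*Proof.* Take a polytope $\mathcal S$ between the balls of radii $\beta$ and $1$. Let $\mathcal U$ contain a neighborhood of the origin and the inputs (16) for all $x\in\mathcal S$, $\hat\theta\in\Theta$. Under (16), the predicted successor has norm at most $\beta\lambda|x|$. Also, $|Z(x,u)\theta|\le\beta\delta\|\theta\||x|$. Passing to the gauge gives Assumption 1 and (10). ∎

The *standard ladder* starts from $V_0=\mathbb R^{m+1}$ and obtains $E_l,Y_l,M_l$ by applying Lemma 3 to $V_l$, successively for $l=0,\dots,H+1$. Since $V_{H+1}=Y_H$ is Euclidean, we may take $Y_{H+1}=\mathbb R^{m+1}=V_0$, which closes the cycle. The parameter space is the orthogonal sum of the $E_l$, and $M_l$ depends only on the component $\theta^l\in E_l$. We regard $V_l$ and $E_l$ as subspaces of the state and parameter spaces.

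### B. Arbitrary causal controllers

**Lemma 5.** Consider the standard ladder with $m=T+1$. Let $c(t,s)$, $t,s\ge0$, be real numbers with $c(t,t)\ge0$ and $c(t,s)=0$ for $s>t+T$. For every causal controller and every $x(0)\in V_0$, there are $e_s\in E_{l(s)}$, $\|e_s\|\le1$, such that the closed loop with $\theta(t)=\sum_{s\ge0}c(t,s)e_s$ satisfies

$$|x(t)|\ge\chi_t:=|x(0)|\prod_{s=0}^{t-1}\big(\beta\lambda_{l(s)}+\beta^2\delta c(s,s)\big),\qquad t\ge0. \tag{17}$$

*Proof.* We first generate the states using the truncated parameter $\sum_{s\le t}c(t,s)e_s$ at time $t$. At the end we show that the truncation has no effect.

Along with the $e_t$, we construct functionals $\varphi_t$ on $V_{l(t)}$ of norm at most one. Writing $\varphi_t(x)$ for $\varphi_t(x^{l(t)})$, we maintain

$$\varphi_t(x(t))=\chi_t,\qquad \varphi_t(x(\tau))=0\quad\text{for }\max\{0,t-T\}\le\tau<t. \tag{18}$$

Choose $\varphi_0$ with $\varphi_0(x(0))=|x(0)|$.

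Suppose that $x(0),\dots,x(t)$, $e_0,\dots,e_{t-1}$ and $\varphi_t$ are given, and let $l=l(t)$. The controller determines $u(t)$, and hence

$$z=u^l(t)+\beta\delta M_l\Big(\sum_{s<t}c(t,s)e_s,\ x^l(t)\Big).$$

Apply Lemma 3 to $\varphi_t$ and to the following at most $T+1$ vectors: $z$, and the $Y_l$-components of $x^{l+1}(\tau)$ for $\max\{0,t+1-T\}\le\tau\le t$. This gives $e_t$ and $y_t$, and

$$\zeta^l(t)=z+\beta^2\delta c(t,t)\chi_ty_t .$$

Define $\varphi_{t+1}(v,y)=\varphi_t(v)+y_t'y$ if $l<H$, and $\varphi_{t+1}(y)=y_t'y$ otherwise. Its norm is at most one. Since $y_t'z=0$, (15) gives $\varphi_{t+1}(x(t+1))=\chi_{t+1}$.

Now let $\max\{0,t+1-T\}\le\tau\le t$. The $Y_l$-component of $x^{l+1}(\tau)$ is orthogonal to $y_t$. If $l<H$, there is also a $V_l$-component. It is zero for $\tau=0$. For $\tau\ge1$ it equals $\beta\lambda x^l(\tau-1)$, which $\varphi_t$ annihilates by (18). Thus (18) holds at $t+1$.

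Finally, the terms omitted from $\theta(t)$ have $t<s\le t+T$. Such a term enters (15) only through

$$M_{l(s)}(e_s,x^{l(s)}(t))=\beta\varphi_s(x(t))y_s,$$

which vanishes by (18). The constructed sequence is therefore the closed-loop trajectory for the full parameter, and (17) follows from (18). ∎

Next we choose the coefficients so that the trajectory is admissible. The general form below will also cover delays.

**Lemma 6.** Let $a=(a_0,\dots,a_N)'$ be a unit vector with $\sigma_a:=(a'\mathcal T_Na)^{1/2}>0$, and define

$$\bar f_i=\sum_{j=0}^Na_jf_{i+j},\qquad c_j=\frac1{\sigma_a}\sum_{i=-N}^T\bar f_i'f_{i+j}. \tag{19}$$

Then $c_j=0$ for $j<-T$, and $(c_0,\dots,c_N)'\to\mathcal T_Na/\sigma_a$ as $T\to\infty$.

Suppose that $\Theta$ contains the ball of radius $\sum_j\|f_j\|$ about the origin. If $\|e_s\|\le1$ and any $T+N+1$ consecutive $e_s$ are mutually orthogonal, then $\theta(t)=\sum_{s\ge0}c_{t-s}e_s$ is $(F,0)$-admissible.

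*Proof.* The first claims follow from (3) and from $f_j=0$ for $j<0$. Set $e_s=0$ for $s<0$ and

$$d(\tau)=\frac1{\sigma_a}\sum_{i=-N}^Te_{\tau+i}\bar f_i' .$$

By orthogonality and $\sum_i\|\bar f_i\|^2=\sigma_a^2$, we have $\|d(\tau)\|\le1$. Substituting $s=\tau+i$ gives $\sum_\tau d(\tau)f_{t-\tau}=\sum_sc_{t-s}e_s$. In particular $\|\theta(t)\|\le\sum_j\|f_j\|$, so $\theta(t)\in\Theta$. ∎

**Theorem 2.** For every $\rho\in(0,\lambda+\delta\|F\|_2)$, there are a ladder in $\mathcal P(\lambda,\delta)$ and $\kappa>0$ with the following property. For every causal controller and every $x(0)\in V_0$, some $(F,0)$-admissible trajectory gives

$$|x(t)|_{\mathcal S}\ge\kappa\rho^t|x(0)|_{\mathcal S}\qquad\text{for all }t\ge0. \tag{20}$$

*Proof.* Use Lemma 6 with $N=0$ and $a=1$, so that $c_0\to\|F\|_2$. Choose $T$ and $\beta$ such that $\rho_2=\beta^2\delta c_0>0$ and $\rho_1=\beta\lambda+\rho_2>\rho$. Then choose $H\ge T$ such that $\rho_1^H\rho_2^2\ge\rho^{H+2}$.

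Take the standard ladder with $m=T+1$ and with $\Theta$ as in Lemma 6. Apply Lemma 5 with $c(t,s)=c_{t-s}$. Any $T+1$ consecutive $e_s$ lie in distinct spaces $E_l$, so the trajectory is admissible. The factors in (17) are positive and periodic, and their product over a period is at least $\rho^P$. Together with Lemma 4, this gives (20). ∎

The plant is chosen before the controller, and only the parameter trajectory depends on the controller. The order of the plant grows as $\rho$ approaches the bound.

### C. Delayed estimates

By Theorem 1, an $N$-delayed estimator can guarantee any rate above $\lambda+\delta\sigma_N$ with every contractive law. No estimator with this delay can improve on that guarantee.

**Theorem 3.** For every $N\ge0$ and $\rho\in(0,\lambda+\delta\sigma_N)$, there are a ladder in $\mathcal P(\lambda,\delta)$ and $\kappa>0$ with the following property. For the scheduled law (16) with any $N$-delayed estimate, and every $x(0)\in V_0$, some $(F,0)$-admissible trajectory gives (20).

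*Proof.* Choose a unit vector $a$ near a top eigenvector of $\mathcal T_N$ such that $\lambda+\delta\sigma_a>\rho$, $a_0\ne0$ and $[\mathcal T_Na]_0\ne0$. The last two conditions exclude only two hyperplanes, since $r_0>0$. By Lemma 6, we can choose $T$ and $\beta$ such that

$$\rho_1=\beta\Big(\lambda+\delta\sum_{j=0}^Na_jc_j\Big)>\rho,\qquad \rho_2=\beta^2\delta|a_0c_0|>0 .$$

Choose $H\ge T+N$ with $\rho_1^{H-N}\rho_2^{N+2}\ge\rho^{H+2}$.

*The plant.* Let $V_0=\mathbb R^2$. For $l<H$, let $E_l=\mathbb R^{N+2}$. Let $Y_l$ consist of the $(N+1)$-tuples of linear maps $\mathbb R^{N+2}\to V_l$, normed by the sum of the operator norms. With $\theta^i=0$ for $i<0$, set

$$M_l(\theta,v)=\big(a_j\,v\,(\theta^{l-j})'\big)_{j=0}^N .$$

Then

$$|M_l(\theta,v)|=|v|\sum_{j=0}^N|a_j|\|\theta^{l-j}\|\le\|\theta\||v|. \tag{21}$$

For $l=H,H+1$, use Lemma 3 with $m=1$, as in the standard ladder. The parameter space is the orthogonal sum of the $E_l$, and $\Theta$ is as in Lemma 6.

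Let $\tilde\theta=\theta-\hat\theta$. Under (16), the state $x(t)$ lies in the single level $l=l(t)$, and

$$|x(t+1)|=\beta\lambda_l|x(t)|+\beta\delta|M_l(\tilde\theta(t),x^l(t))|. \tag{22}$$

*The trajectory.* We take $\theta(t)=\sum_sc_{t-s}e_s$ with $e_s\in E_{l(s)}$ and $\|e_s\|\le1$, which is admissible by Lemma 6. Since $P>T+N$, for $s\le t\le s+N$ we have

$$\tilde\theta^{l(s)}(t)=c_{t-s}e_s+z(t,s),\qquad z(t,s)=\sum_{\substack{\tau<s\\ l(\tau)=l(s)}}c_{t-\tau}e_\tau-\hat\theta^{l(s)}(t).$$

The transition at time $t$ involves only components of this form. By induction, $e_0,\dots,e_{s-1}$ determine $x(0),\dots,x(s)$. Because of the delay, they also determine the $N+1$ vectors $z(t,s)$, $s\le t\le s+N$.

If $l(s)<H$, choose a unit vector $e_s$ orthogonal to these vectors. Then $\|\tilde\theta^{l(s)}(t)\|\ge|c_{t-s}|$ for $s\le t\le s+N$.

If $l=l(s)\ge H$, choose $e_s$ by Lemma 3, using a functional with $\varphi(x^l(s))=|x(s)|$ and the single vector $M_l(z(s,s),x^l(s))$. Then $|M_l(\tilde\theta(s),x^l(s))|\ge\beta|c_0||x(s)|$.

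By (21) and (22), the norm of the state is multiplied by at least $\rho_1$ on the levels $N\le l<H$. On the other $N+2$ levels it is multiplied by at least $\rho_2$. The choice of $H$ gives (20). ∎

A constant estimate is $N$-delayed for every $N$. By Result 1(i), scheduling on a fixed model cannot guarantee a rate below $\lambda+\delta\|F\|_\infty$.

Theorem 3 concerns the law (16). It is not a lower bound for the particular optimizer in [1], whose later prediction steps use more recent estimates.

## VI. Indirect-adaptive MPC: Complete Result

The complete IAMPC consists of (9), (11) and (4), with $N=0$, $\sigma=\|F\|_2$ and $k_j=r_j/\|F\|_2$. Each step requires the QP (9), a linear filter update and a projection onto $\Theta$, which is also a QP.

Call $\rho>0$ *achievable* for a plant if there are a causal controller and a constant $\Gamma$ such that $|x(t)|_{\mathcal S}\le\Gamma\rho^t|x(0)|_{\mathcal S}$ for all $t$, all $x(0)$ and all admissible trajectories. In this definition $w\equiv0$ and the constraints are disregarded.

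**Theorem 4.** Let $\lambda\in[0,1)$, $\delta>0$, $b\ge0$, and consider the $(F,b)$-admissible trajectories.

(i) The optimal worst-case rate is

$$\sup_{\mathcal P(\lambda,\delta)}\ \inf\{\rho:\rho\text{ is achievable}\}=\lambda+\delta\|F\|_2 .$$

On every plant in the class, the IAMPC satisfies (13) with this rate.

(ii) Let $w\equiv0$. Every plant in $\mathcal P(\lambda,\delta)$ admits a causal controller that satisfies the constraints from a neighborhood of the origin, for all admissible trajectories, if and only if

$$\delta\|F\|_2\le1-\lambda. \tag{23}$$

The IAMPC is then such a controller. If (23) is strict, its closed loop is exponentially ISS with respect to disturbances.

*Proof.* Part (i) follows from Theorem 1 with $\sigma=\sigma_0$ and from Theorem 2. Theorem 1 also gives the sufficiency of (23) and the ISS property. If (23) fails, apply Theorem 2 with $\rho>1$. From every nonzero $x(0)\in V_0$, however small, and for every causal controller, some admissible trajectory drives the state out of the bounded set $\mathcal X$. ∎

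### A. Parameters with bounded speed

The most common description of slow variation is

$$\theta(t)\in\Theta,\qquad\|\theta(t)\|\le1,\qquad\|\theta(t+1)-\theta(t)\|\le\nu. \tag{24}$$

**Corollary 1.** Let $0<\nu\le\sqrt2$. Theorem 4 holds for the trajectories (24), with $\|F\|_2$ replaced by

$$\sigma=\big(\nu^2-\nu^4/4\big)^{1/4}.$$

An optimal filter in (4) is $\vartheta(t+1)=\alpha(\vartheta(t)+\sigma\gamma(t))$, where $\alpha\in[0,1)$ solves $\nu^2=2(1-\alpha)^2/(1+\alpha^2)$.

*Proof.* Substitution gives $\sigma^2=(1-\alpha^2)/(1+\alpha^2)$. Let $f_j=f_0\alpha^j$ with $f_0>0$ and

$$f_0^2=\sigma^2(1-\alpha^2)=\alpha\nu^2+(1-\alpha)^2 .$$

Then $r_j=\sigma^2\alpha^{|j|}$, so $\|F\|_2=\sigma$ and $k_j=\sigma\alpha^j$.

Extend $\theta$ constantly to negative times and set $d(t)=(\theta(t)-\alpha\theta(t-1))/f_0$. Then $\theta(t)=\sum_jd(t-j)f_j$, and

$$f_0^2\|d(t)\|^2=\alpha\|\theta(t)-\theta(t-1)\|^2+(1-\alpha)^2\|\theta(t)\|^2+\alpha(1-\alpha)\big(\|\theta(t)\|^2-\|\theta(t-1)\|^2\big).$$

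The last term telescopes. Thus (24) implies (2) with $b=\alpha(1-\alpha)/f_0^2$, and Theorem 1 gives the upper bound.

For the lower bound, the sequence $c_j=\sigma\alpha^{|j|}$ satisfies $\sum_jc_j^2=1$ and $\sum_j(c_{j+1}-c_j)^2=\nu^2$. Replace it by $\max\{c_j-\epsilon,0\}$ with $0<\epsilon<\sigma$. Neither sum increases, and the support is now contained in some $[-T,T]$.

Apply Lemma 5 with $c(t,s)=c_{t-s}$, $H\ge2T$ and $\Theta$ containing the unit ball. The vectors $e_s$ entering $\theta(t)$ and $\theta(t+1)$ are mutually orthogonal, so (24) holds. Since $c_0=\sigma-\epsilon$, the proof ends as for Theorems 2 and 4. ∎

Thus a gradient law with leakage, a classical robustness modification [15], is exactly optimal in this sense once it is normalized as in (11) and tuned as above. For $\delta>1-\lambda$, the largest tolerable speed is

$$\nu^*=\left(2-2\sqrt{1-\Big(\frac{1-\lambda}{\delta}\Big)^4}\right)^{1/2}.$$

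### B. Constant parameters

For constant parameters, the main case in [1], the same construction gives the largest fraction of $\mathcal S$ that can be guaranteed safe.

**Corollary 2.** Let $\theta\in\Theta$ be constant with $\|\theta\|\le1$, let $w\equiv0$, and define

$$\Gamma^*=\max\Big\{1,\ \max_{t=1,2,\dots}\big(\lambda+\delta/\sqrt t\big)^t\Big\}.$$

On every plant in $\mathcal P(\lambda,\delta)$, the controller (9) with a projected gradient estimator satisfies the constraints and drives the state to zero from $\mathcal S/\Gamma^*$. For every $\mu_0>1/\Gamma^*$, there is a plant in the class on which no causal controller guarantees the constraints from all of $\mu_0\mathcal S$.

*Proof.* Let $v(t)=|\varepsilon(t)|_{\mathcal S}/(\delta\mu(t))$, with $v(t)=0$ if $\mu(t)=0$. Then $v(t)=g(t)'(\theta-\hat\theta(t))\ge0$. Use

$$\hat\theta(0)=\operatorname{proj}_\Theta(0),\qquad\hat\theta(t+1)=\operatorname{proj}_\Theta\big(\hat\theta(t)+v(t)g(t)\big).$$

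The squared parameter error starts at no more than one and decreases by at least $v(t)^2$ at each step. Hence $\sum_{s<t}v(s)\le\sqrt t$. By (12) and the arithmetic-geometric mean inequality, $\mu(t)\le(\lambda+\delta/\sqrt t)^t\mu(0)$. This proves the first claim.

For the second claim we use plants with $\mathcal X=\mathcal S$, for which the case $\Gamma^*=1$ is immediate. Otherwise, let $T$ attain the maximum. Apply Lemma 5 with $H=T$, with $\Theta$ containing the unit ball, and with $c(t,s)=T^{-1/2}$ for $s<T$ and zero otherwise. The parameter is constant and has norm at most one. Take $x(0)\in V_0$ with $|x(0)|=\beta\mu_0$, so that $x(0)\in\mu_0\mathcal S$. Then $|x(T)|_{\mathcal S}\ge\beta^{2T+1}\Gamma^*\mu_0$, which exceeds one for $\beta$ close to one. ∎

## VII. Example

The bound is also attained by a simple plant. Consider the unconstrained system

$$x(t+1)=(A_0+\delta\Delta(t))x(t)+u(t),\qquad x\in\mathbb R^n. \tag{25}$$

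Here $\Delta(t)$ is the average of the last $L$ terms of an arbitrary matrix sequence of Frobenius norm at most one. Thus $\|F\|_2=L^{-1/2}$ and $\|F\|_\infty=1$. We show that for $n\ge2L$ the optimal rate of this particular plant is exactly $\delta/\sqrt L$.

The proofs of Lemma 2 and of (13) apply with the Euclidean norm, taking for $h(t)$ a unit vector along $\varepsilon(t)$. The law $u=-(A_0+\delta\hat\Delta)x$ has $\lambda=0$ and therefore achieves the rate $\delta/\sqrt L$.

Conversely, fix a causal controller and $x(0)\ne0$. Take $N=0$, $a=1$ and $T=L-1$ in Lemma 6, so that $c_0=L^{-1/2}$. Let $y_{-1}=x(0)/\|x(0)\|$ and $e_t=y_ty_{t-1}'$. Choose the unit vector $y_t$ orthogonal to the last $T$ states up to $x(t)$, to the previous $T$ vectors $y_s$, and to

$$u(t)+\Big(A_0+\delta\sum_{s<t}c_{t-s}e_s\Big)x(t).$$

These are at most $2L-1$ conditions. By Lemma 6, $\Delta(t)=\sum_sc_{t-s}e_s$ is admissible. Moreover, $e_sx(t)=0$ for $t<s\le t+T$. Hence $y_t'x(t+1)=\delta c_0\,y_{t-1}'x(t)$, and $\|x(t)\|\ge(\delta/\sqrt L)^t\|x(0)\|$.

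For instance, let $L=100$ and $n\ge200$. Then (25) is exponentially stabilizable if and only if $\delta<10$. By contrast, if $\Delta(t)$ may vary arbitrarily in the unit ball, it can force $\|x(t+1)\|\ge\delta\|x(t)\|$. For $\delta>1$ there is thus no bounded RCI set containing a nonzero state. With a one-step delay, $\sigma_1^2=(2L-1)/L^2$, and Theorem 1 guarantees stability for $\delta<7.08$.

## VIII. Conclusions and Future Work

Over the plants with contraction factor $\lambda$ and sensitivity $\delta$, the worst-case limit of adaptive state feedback is set by the $\mathcal H_2$ norm of the filter that describes the parameter variation. A certainty-equivalence MPC with a linear adaptation filter attains this limit, and no deterministic dual controller improves on it. For estimators that must work with every contractive law, an $N$-step delay replaces $\|F\|_2$ by $\sigma_N$, which tends to $\|F\|_\infty$.

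The exact rate for a prescribed state dimension and the case of output feedback remain open. Our lower bounds cover randomized controllers whose guarantees must hold for every realization of the dither. Whether randomization helps when only probabilistic guarantees are required is also open.
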